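# Sublinear Ensembles Suffice for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble sampling imitates Thompson sampling by training $M$ randomized models on shared data and letting a random one act in each round. The models choose the data they are later trained on, so they stop being posterior samples. Existing analyses control this effect through linear structure, and general models were left open by Qin et al. (NeurIPS, 2022).

We determine the worst-case cost of a finite ensemble for arbitrary priors and likelihoods. With $K$ actions, $T$ rounds and adaptively chosen contexts, an ensemble of posterior samplers inherits the information-ratio regret bound of Thompson sampling, up to a constant factor and an additive $O(KT^2/M^2)$. This term is tight up to a constant. Up to logarithms, it is incurred even by the standard linear-Gaussian algorithm. For constant $K$, the ensemble size needed for $\sqrt T$ regret is therefore $\Theta(T^{3/4})$. The upper bound treats the ensemble as a dataset and each action as a subsampling query in the sense of Blanc (JACM, 2025).

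## 1 Introduction

Thompson sampling needs a new posterior sample in every round. For a complex model, a common way to get one is to train on randomly perturbed data. Doing this from scratch $T$ times takes about $T^2$ single-example updates. *Ensemble sampling* [OBPV16, LV17] instead trains $M$ perturbed models incrementally and lets a uniformly random one choose each action. This takes $MT$ updates, which is a saving only if $M\ll T$.

The difficulty is that the same models are consulted repeatedly. The data depend on past actions, and those depend on the perturbations. Qin, Wen, Lu and Van Roy [QWLV22] gave the first rigorous analysis. It covers the linear-Gaussian bandit with a fixed action set and needs $M$ linear in $T$. They left broader model classes open, and nonlinear models have been raised again since [LXWL24, JAS26]. Later analyses allow smaller ensembles, but they inflate the perturbations and rely on linear or linearized models.

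> *How large must an ensemble be to explore as well as Thompson sampling, when the model has no special structure?*

**Our approach.** Blanc [Bla25] proved that a dataset of $n$ points stays representative for about $n^2$ adaptive queries, if each query reads a random point and has few possible answers. We apply this idea to the learner's own randomness. The dataset is the list of the $M$ members' random seeds. Each round asks a random member which of $K$ actions it prefers, and the environment and the training procedure together play the analyst. The ensemble should then behave like a source of fresh samples for about $M^2/K$ rounds, however its members are trained. We turn this into a regret bound and prove that the bound is tight.

### 1.1 Main results

A parameter $\theta$ is drawn from a known prior. In round $t$, the learner sees a context, which may depend on earlier rounds. It picks an action $A_t\in[K]$ and observes an outcome. We write $F_t$ for the history up to and including the $t$-th context, and $\mathrm{Reg}$ for the Bayesian regret over $T$ rounds.

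**Definition 1 (Ensemble sampling).** A *sampler* $\pi$ maps a seed $\xi\sim\mathcal D$ and a history to an action. *Ensemble sampling* draws independent seeds $\xi_1,\dots,\xi_M\sim\mathcal D$ once. In round $t$ it draws a fresh uniform $J_t\in[M]$ and plays $A_t=\pi(\xi_{J_t},F_t)$. The index $J_t$ is not recorded in the history.

The sampler is *exact* if, for every fixed history $F$, the law of $\pi(\xi,F)$ is the posterior law of the optimal action.

A seed holds all of one member's randomness, such as its initialization, reward perturbations and minibatch order. Exactness is a statement about one model trained on a fixed dataset.

> **Theorem 1 (Ensembles inherit the regret bound of Thompson sampling).** Let $R_{\mathrm{TS}}=\sqrt{\Gamma T\mathcal I}$ be an information-ratio bound on the regret of Thompson sampling (Definition 2). Ensemble sampling with any exact sampler satisfies
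> $$\sqrt{\mathrm{Reg}}\le\sqrt{R_{\mathrm{TS}}}+\frac{2\sqrt K\,T}{M}.$$
> In particular, $\mathrm{Reg}\le 2R_{\mathrm{TS}}+8KT^2/M^2$.

The extra term involves no dimension or other measure of model complexity. Theorem 5 gives the formal statement and also covers inexact samplers. Its first ingredient holds for every sampler, including neural networks trained by gradient descent.

**Theorem 2 (A random member acts like a freshly trained one).** Let $q_t$ be the law of $A_t$ given $F_t$. Let $\tilde p_t$ be the law of $\pi(\xi,F_t)$ given $F_t$, for a new independent seed $\xi$. Then
$$\mathbb E\,d_{\mathrm{KL}}(q_t\|\tilde p_t)\le\frac{4(K-1)(t-1)}{M^2}.$$

The term $KT^2/M^2$ has the right dependence on all three parameters.

**Theorem 3 (A matching lower bound).** Let $K\ge2$ and $T\ge200M\ln K$. There are a $K$-action bandit with rewards in $\{0,1\}$, a context sequence fixed in advance, and an exact sampler, for which the following hold. One can take $\Gamma=K/2$ and $\mathcal I=1$, Thompson sampling has regret at most $2$, and ensemble sampling has
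$$\mathrm{Reg}\ge\frac1{20000}\min\left\{T,\frac{KT^2}{M^2}\right\}.$$

For fixed $K$ and bandits with $\mathcal I\le1$, Theorems 1 and 3 give two thresholds. Worst-case regret is $o(T)$ exactly when $M/\sqrt T\to\infty$. It is $O(\sqrt T)$ exactly when $M=\Omega(T^{3/4})$.

The sampler in Theorem 3 is designed to behave badly. With adaptive contexts, the algorithm of [LV17, QWLV22] pays the same price.

**Theorem 4 (The standard algorithm is no better).** Let $T$ be sufficiently large, $K\ge2$, and $\min\{T/M,\,M/K\}\ge\ln^{21}T$. There is a $K$-action linear-Gaussian bandit with known offsets, dimension at most $K+T/M$, and adaptively chosen action sets, for which the following hold. Thompson sampling has regret $O(\sqrt{KT\ln K})$, and standard ensemble sampling has
$$\mathrm{Reg}\ge\frac1{\ln^{21}T}\min\left\{T,\frac{KT^2}{M^2}\right\}.$$

We have not optimized the logarithms.

### 1.2 Applications

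Exact samplers include linear and Gaussian-process regression with perturbed priors and rewards [LV17, OAC18]. For any finite model class, they include maximizing the log-posterior plus fixed Gumbel noise [PY11].

**Corollary 1 (Contextual bandits).** Suppose rewards lie in $[0,1]$ and the optimal policy lies in a finite class $\Pi$ with $|\Pi|\ge2$. For every prior, exact sampler and $\eta>0$,
$$M\ge\frac3\eta\left(\frac K{\ln|\Pi|}\right)^{1/4}T^{3/4}\quad\text{implies}\quad\mathrm{Reg}\le(1+\eta)^2\sqrt{\tfrac12KT\ln|\Pi|}.$$

So a sublinear ensemble preserves even the leading constant of the Thompson sampling bound. Section 5.2 treats Gaussian noise and Gaussian-process priors.

### 1.3 Other related work

The closest result is that of [QWLV22]. For a fixed set of $K$ actions in a $d$-dimensional linear-Gaussian bandit, they add $\tilde O(T\sqrt{K/M})$ to the Thompson sampling bound, so they need $M\approx KT/d$. They also introduced the Hellinger distance between action distributions into this problem. Their regret bound is linear in that distance and is proved for linear bandits. Our Lemma 2 pays its square and applies to any model class.

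A second line of work proves frequentist bounds with inflated perturbations. It includes linear bandits [JLS24, LO24, JAS26, HO26], where $O(d\log T)$ members give regret $\tilde O(d^{3/2}\sqrt T)$ [JAS26]. It also includes generalized linear models and networks in the kernel regime [SWX25]. Theorem 4 concerns the uninflated algorithm and does not conflict with these results. Phan et al. [PAD19] showed that small constant inference errors can cause linear regret.

Our results have two limits. First, they isolate the cost of *reusing* members. The error of a single inexact member enters Theorem 5 as a separate term, which we do not bound for neural networks. Second, our lower bounds use changing contexts, so they do not rule out smaller ensembles for a fixed action set.

## 2 Technical overview

**Actions reveal little about a seed.** Someone who knows half the seeds can predict the ensemble's vote to within KL divergence $O(K/M)$. This is Blanc's average leave-many-out KL stability, which extends a notion of Feldman and Steinke [FS18]. After $t$ rounds, the history reveals $O(Kt/M)$ nats about the other half. That is $O(Kt/M^2)$ nats per seed, which gives Theorem 2.

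**Small divergence gives small regret.** Pinsker's inequality would charge $\sqrt{Kt}/M$ per round, and would again require $M\approx T$. To avoid this loss, let $p$ and $q$ be the action distributions of Thompson sampling and the ensemble. Their overlap $\min(p,q)$, once normalized, is *exactly* Thompson sampling for a reweighted posterior. We apply the information-ratio bound to that posterior. The remainder is charged to the squared Hellinger distance.

**The leaked information can be exploited.** About $\varepsilon M$ nats suffice to locate a set of probability $\varepsilon$ containing no seed, so we can afford $\varepsilon\approx KT/M^2$. We then offer an action that only seeds in this set would try. It is optimal with probability about $\varepsilon$ and is never played, which costs about $\varepsilon T$. In Theorem 3 the sampler finds the set by elimination. In Theorem 4 the environment finds it by tilting halfspaces away from the members they contain.

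## 3 Notation and key definitions

Logarithms are natural, all spaces are standard Borel, and all maps are measurable. We write $d_H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. This makes $d_H$ a metric, with $d_H^2\le d_{\mathrm{KL}}$. We use the standard inequality
$$I(X;Y)\le\mathbb E\,d_{\mathrm{KL}}(\mathrm{Law}(Y\mid X)\,\|\,Q)\quad\text{for every fixed distribution }Q,\tag{1}$$
and its conditional version.

**The model.** A model class specifies outcome distributions $P(\cdot\mid\theta,c,a)$, a loss $\ell(\theta,c,a)\in[0,1]$, and an optimal action $a^*(\theta,c)$. In a bandit, $\ell$ is the gap between the mean rewards of $a^*$ and $a$. The context $c_t$ is drawn from a distribution depending only on the preceding history. The outcome is $Y_t\sim P(\cdot\mid\theta,c_t,A_t)$. Thus
$$F_t=(c_1,A_1,Y_1,\dots,c_t),\qquad\mathrm{Reg}=\sum_{t=1}^T\mathbb E\,\ell(\theta,c_t,A_t).$$

A *target* is a function $\chi(\theta)$ that determines $a^*(\theta,c)$ for every $c$. Examples are the optimal policy and, as in [NOPS22], $\theta$ itself. Fix a context $c$, a distribution $\nu$ on parameters, and a distribution $q$ on actions. Define
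$$\Delta_\nu(q)=\mathbb E_{(\theta,a)\sim\nu\times q}\,\ell(\theta,c,a),\qquad G_\nu(q)=\sum_aq(a)\,I_\nu(\chi;Y^a),$$
where $\theta\sim\nu$ and $Y^a\sim P(\cdot\mid\theta,c,a)$. Thompson sampling plays $p_\nu$, the law of $a^*(\theta,c)$ under $\nu$.

**Definition 2 (Information-ratio bound).** A problem has parameters $(\Gamma,\mathcal I)$ if there is a target $\chi$ such that:

1. $\Delta_\nu(p_\nu)^2\le\Gamma\,G_\nu(p_\nu)$ for every $\nu$ and $c$.
2. Under every learner, the mutual information between $\chi$ and the full history is at most $\mathcal I$.

Thompson sampling then has regret at most $\sqrt{\Gamma T\mathcal I}$, by the argument of Russo and Van Roy.

**Fact 1 ([RV16]).** Suppose the observed rewards lie in $[0,1]$. Condition 1 holds with $\Gamma=K/2$. It holds with $\Gamma=d/2$ if mean rewards are linear in $d$ features, and with $\Gamma=1/2$ under full information.

These bounds are stated in [RV16] for the information about $a^*(\theta,c)$. Data processing extends them to every target.

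Let $\nu_t$ be the posterior given $F_t$, and let $p_t=p_{\nu_t}$. The *sampling error* is
$$\alpha=\sum_{t=1}^T\mathbb E\,d_H^2(\tilde p_t,p_t),$$
where the expectation is over the ensemble's run. It is zero for an exact sampler.

**Theorem 5 (Formal version of Theorem 1).** On a problem with parameters $(\Gamma,\mathcal I)$, ensemble sampling with any sampler satisfies
$$\sqrt{\mathrm{Reg}}\le(\Gamma T\mathcal I)^{1/4}+\frac{2\sqrt{K-1}\,T}M+\sqrt{2\alpha}.$$

Corollary 1 follows by taking $\chi$ to be the optimal policy, $\Gamma=K/2$ and $\mathcal I=\ln|\Pi|$.

## 4 Bounding the information revealed about a seed

Theorem 2 reduces to the following bound.

**Lemma 1.** For every sampler and every $t$,
$$\frac1M\sum_{j=1}^MI(\xi_j;F_t)\le\frac{4(K-1)(t-1)}{M^2}.$$

*Proof of Theorem 2 given Lemma 1.* The distribution $q_t$ is the average over $j$ of the law of $\pi(\xi_j,F_t)$ given $F_t$. By convexity and data processing,
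$$d_{\mathrm{KL}}(q_t\|\tilde p_t)\le\frac1M\sum_jd_{\mathrm{KL}}(\mathrm{Law}(\xi_j\mid F_t)\,\|\,\mathcal D).$$
Take expectations. ∎

Our proof of Lemma 1 is Blanc's argument, adapted to continuous seeds and a hidden parameter. It uses his stability bound for subsamples of size one.

**Fact 2 ([Bla25]).** Let $a_1,\dots,a_M\in[K]$ have empirical distribution $\hat p$. Let $Q\subseteq[M]$ be a uniformly random set of size $m$, and let $N_a=|\{j\in Q:a_j=a\}|$. Put $\hat p^Q(a)=(N_a+1)/(m+K)$. Then
$$\mathbb E_Q\,d_{\mathrm{KL}}(\hat p\|\hat p^Q)\le\frac{K-1}{m+1}.$$

To check this, bound the divergence by $\sum_a\hat p(a)^2\frac{m+K}{N_a+1}-1$. Hoeffding's comparison with the binomial distribution [Hoe63] gives $\mathbb E\frac1{N_a+1}\le\frac1{(m+1)\hat p(a)}$.

We also need to know that only the actions carry information about $\boldsymbol\xi=(\xi_1,\dots,\xi_M)$.

**Proposition 1.** Given any prefix $H$ of the history, $\theta$ and $\boldsymbol\xi$ are independent. If the next entry is a context or an outcome, it is independent of $\boldsymbol\xi$ given $H$. If it is an action, it is independent of $\theta$ given $H$.

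*Proof.* The first claim holds for the empty prefix. Suppose it holds for $H$, and let $Z$ be the next entry. A context or outcome is drawn from a kernel depending only on $(H,\theta)$. In that case $(\theta,Z)$ is independent of $\boldsymbol\xi$ given $H$. This gives the claim about $Z$, and also the first claim for $(H,Z)$. An action is drawn from a kernel depending only on $(H,\boldsymbol\xi)$, and the argument is symmetric. ∎

In particular, $\nu_t$ is the usual Bayesian posterior.

*Proof of Lemma 1.* Let $m=\lfloor M/2\rfloor$. Fix $Q\subseteq[M]$ of size $m$, with complement $\bar Q$. Since the seeds are independent, the chain rule gives
$$\sum_{j\in\bar Q}I(\xi_j;F_t)\le I(\xi_{\bar Q};F_t\mid\xi_Q)=\sum_{s<t}I(\xi_{\bar Q};A_s\mid F_s,\xi_Q).$$
The terms for contexts and outcomes vanish by Proposition 1.

Given $(F_s,\boldsymbol\xi)$, the law of $A_s$ is the empirical distribution $\hat p_s$ of the votes $\pi(\xi_j,F_s)$. The predictor $\hat p_s^Q$ is a function of $(F_s,\xi_Q)$. So by (1), the $s$-th term is at most $\mathbb E\,d_{\mathrm{KL}}(\hat p_s\|\hat p_s^Q)$. Averaging over $Q$ and applying Fact 2,
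$$\frac{M-m}M\sum_jI(\xi_j;F_t)\le\frac{(K-1)(t-1)}{m+1}.$$
Finally, $(M-m)(m+1)\ge M^2/4$. ∎

## 5 From small divergence to small regret

The next lemma says that every information-ratio bound is robust to errors in the action distribution.

**Lemma 2.** Assume condition 1 of Definition 2. For every context, every $\nu$ and every $q$,
$$\sqrt{\Delta_\nu(q)}\le\big(\Gamma\,G_\nu(q)\big)^{1/4}+\sqrt2\,d_H(q,p_\nu).$$

*Proof of Theorem 5 given Lemma 2.* By Proposition 1, $(\theta,A_t)$ has law $\nu_t\times q_t$ given $F_t$. Hence
$$\mathrm{Reg}=\sum_t\mathbb E\,\Delta_{\nu_t}(q_t),\qquad\sum_t\mathbb E\,G_{\nu_t}(q_t)=\sum_tI(\chi;Y_t\mid F_t,A_t)\le\mathcal I.$$
Apply Lemma 2 in each round, with $d_H(q_t,p_t)\le d_H(q_t,\tilde p_t)+d_H(\tilde p_t,p_t)$. The triangle inequality for the norm $(\sum_t\mathbb EX_t^2)^{1/2}$ gives
$$\sqrt{\mathrm{Reg}}\le\Big(\sum_t\mathbb E\sqrt{\Gamma G_{\nu_t}(q_t)}\Big)^{1/2}+\Big(2\sum_t\mathbb E\,d_H^2(q_t,\tilde p_t)\Big)^{1/2}+\sqrt{2\alpha}.$$
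By Cauchy–Schwarz, the first sum is at most $\sqrt{\Gamma T\mathcal I}$. By Theorem 2, the second sum is at most $2(K-1)T^2/M^2$. ∎

### 5.1 Proof of Lemma 2

Write $p=p_\nu$, and define
$$w(\theta)=\min\left\{1,\frac{q(a^*(\theta,c))}{p(a^*(\theta,c))}\right\},\qquad u(a)=\min\left\{1,\frac{p(a)}{q(a)}\right\}.$$
Both are defined almost everywhere under $\nu\times q$. Both have mean $Z=\sum_a\min\{p(a),q(a)\}$. All expectations and $L^2$ norms below are under $\nu\times q$.

We begin with a Hellinger change of measure of a standard kind (see, e.g., [FKQR21]). Since $0\le\ell\le1$ and $1-\sqrt{wu}\le(1-\sqrt w)+(1-\sqrt u)$,
$$\sqrt{\Delta_\nu(q)}=\|\sqrt\ell\|\le\sqrt{\mathbb E[\ell wu]}+\|1-\sqrt w\|+\|1-\sqrt u\|.$$
Here $\|1-\sqrt w\|^2$ is the sum of $(\sqrt{p(a)}-\sqrt{q(a)})^2$ over actions with $q(a)<p(a)$. Likewise, $\|1-\sqrt u\|^2$ is the sum over actions with $p(a)<q(a)$. So the last two terms total at most $\sqrt2\,d_H(p,q)$.

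It remains to show that $\mathbb E[\ell wu]\le\sqrt{\Gamma G_\nu(q)}$. This is trivial if $Z=0$. Otherwise, let $d\nu'=w\,d\nu/Z$. Then
$$p_{\nu'}(a)=\frac{\min\{p(a),q(a)\}}Z=\frac{u(a)q(a)}Z,\qquad\text{so}\qquad\mathbb E[\ell wu]=Z^2\Delta_{\nu'}(p_{\nu'}).$$

The weight $w$ is a function of $\chi$, so the law of $Y^a$ given $\chi$ is the same under $\nu$ and $\nu'$. Apply (1) under $\nu'$, taking $Q$ to be the law of $Y^a$ under $\nu$. Since $\nu'\le\nu/Z$, this gives $I_{\nu'}(\chi;Y^a)\le I_\nu(\chi;Y^a)/Z$. Also $p_{\nu'}\le q/Z$, so $G_{\nu'}(p_{\nu'})\le G_\nu(q)/Z^2$. Condition 1 for $\nu'$ now gives
$$\mathbb E[\ell wu]\le Z^2\sqrt{\Gamma G_\nu(q)/Z^2}\le\sqrt{\Gamma G_\nu(q)}.\qquad∎$$

### 5.2 Gaussian noise

**Corollary 2.** Suppose $Y_t\sim N(r(\theta,c_t,A_t),1)$, and define regret using the possibly unbounded gaps in $r$. Let $\mathcal I$ bound the information about $\theta$. For every exact sampler and $B\ge1$,
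$$\mathrm{Reg}\le2B\sqrt{80KT\mathcal I}+\frac{8BKT^2}{M^2}+\sum_t\mathbb E\Big(\max_a\mathrm{gap}(\theta,c_t,a)-B\Big)_+.$$

*Proof.* By Theorem 5, it suffices to show that $\ell=\min\{\mathrm{gap}/B,1\}$ satisfies condition 1 with $\chi=\theta$ and $\Gamma=80K$.

Fix a context and suppress it. Draw $\theta,\theta'\sim\nu$ independently, with optimal actions $A,A'$. Let $\rho_a=\min\{|r(\theta,a)-r(\theta',a)|,1\}$. We have
$$\mathrm{gap}(\theta,A')+\mathrm{gap}(\theta',A)=[r(\theta,A)-r(\theta',A)]+[r(\theta',A')-r(\theta,A')],$$
so $\ell(\theta,A')\le\rho_A+\rho_{A'}$. By symmetry and two applications of Cauchy–Schwarz,
$$\Delta_\nu(p_\nu)\le2\sum_a\mathbb E\big[\mathbf 1[A=a]\rho_a\big]\le2\Big(K\sum_ap_\nu(a)\,\mathbb E\rho_a^2\Big)^{1/2}.$$
Unit Gaussians with means $x$ apart have $d_H^2=2(1-e^{-x^2/8})\ge\min\{x^2,1\}/5$. The triangle inequality through the marginal law of $Y^a$, together with $d_H^2\le d_{\mathrm{KL}}$, gives $\mathbb E\rho_a^2\le20I_\nu(\theta;Y^a)$. ∎

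For example, consider a Gaussian-process prior with $\mathbb E\sup|r|=O(1)$. Gaussian concentration makes the last sum $O(1)$ for some $B=O(\sqrt{\log T})$. One can take $\mathcal I$ to be the maximal information gain of the kernel [SKKS10].

## 6 A matching lower bound: Proof of Theorem 3

Set
$$\varepsilon=\min\left\{\frac14,\frac{(K-1)T}{1536M^2}\right\},\qquad\lambda=2\varepsilon M,\qquad s=\left\lceil\ln\frac{KT}M\right\rceil,$$
and let
$$\mu_i=\varepsilon(1+2^{-i}),\qquad r_i=\left\lceil\frac{64\lambda2^{-i}}{K-1}\right\rceil,\qquad n_i=(K-1)r_i.$$

The run begins with $s$ *probing stages*. Stage $i\in[s]$ consists of $r_i$ blocks of $3M$ rounds. Their total length is at most
$$3M\left(\frac{64\lambda}{K-1}+s\right)\le\frac T4+3Ms\le\frac T2.$$
For the last step, put $x=T/M\ge200\ln K$. Then $s\le\ln K+1+\ln x\le x/200+x/20\le x/12$.

**The bandit.** The context is the round number. The parameter consists of independent variables: a bit $\beta\sim\mathrm{Ber}(\varepsilon)$, and an action $U_t$ for each probing round.

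- In stage $i$, $U_t$ equals each $a<K$ with probability $\mu_{i-1}/n_i$, and otherwise equals $K$. Action $U_t$ pays $\mathrm{Ber}(1/2+1/T)$, and the others pay $\mathrm{Ber}(1/2)$.
- After probing, action $1$ pays $\beta$, action $2$ pays $\mathrm{Ber}(1/2)$, and any others pay $0$.

Fact 1 gives $\Gamma=K/2$. By (1), each probing round reveals at most $4/T^2$ nats about $\theta$. The other rounds reveal at most $H(\beta)\le\ln2$ in total. So $\mathcal I=1$ is valid.

Thompson sampling loses at most $1/2$ during probing. If $\beta=0$, it later plays action $1$ at most once. If $\beta=1$, it waits at most $1/\varepsilon$ rounds in expectation before doing so. Its regret is therefore at most $3/2$.

**The sampler.** Seeds are uniform on $[0,1)$. From the history, the sampler computes sets $V_i$ of measure $\mu_i$, starting with $V_0=[0,2\varepsilon)$.

In stage $i$, it splits $V_{i-1}$ from left to right into $n_i$ cells of equal measure, and assigns $K-1$ cells to each block. During a block it outputs $a<K$ if its seed lies in that block's $a$-th cell, and outputs $K$ otherwise. A cell is *hit* if its action is played during its block.

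If the unhit cells have total measure at least $\mu_i$, then $V_i$ is the leftmost part of their union with that measure. Otherwise the stage *fails*, and $V_i=[0,\mu_i)$.

After probing, while $\beta$ is unobserved, the sampler outputs $1$ if its seed lies in the leftmost part of $V_s$ of measure $\varepsilon$. Otherwise it outputs $2$. Once $\beta$ is observed, it outputs the optimal action.

For each fixed history, these sets have exactly the required posterior probabilities. The sampler is therefore exact.

**Claim 1.** With probability at least $2/3$, no seed lies in $V_s$.

*Proof.* Let $X_i$ be the number of seeds in $V_i$ if none of the first $i$ stages fails, and $0$ otherwise. Then $\mathbb EX_0=\lambda$. A seed survives a successful stage only if its owner is never selected during the block testing its cell. Given the seeds and the earlier stages, this has probability $(1-1/M)^{3M}<1/16$. So $\mathbb EX_i\le\lambda16^{-i}$.

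Suppose stage $i$ is the first to fail. Its hit cells then have total measure above $\mu_{i-1}-\mu_i=\varepsilon2^{-i}$. There are at most $X_{i-1}$ of them, each of measure at most $2\varepsilon/n_i$. Thus $X_{i-1}>n_i2^{-i}/2\ge32\lambda4^{-i}$. By Markov's inequality, this has probability at most $4^{-i}/2$.

So some stage fails with probability at most $1/6$. Also $\Pr[X_s\ge1]\le\lambda16^{-s}\le1/6$. ∎

The event in Claim 1 is independent of $\beta$. If it occurs and $\beta=1$, the ensemble loses $1/2$ in each of at least $T/2$ rounds. Hence $\mathrm{Reg}\ge\varepsilon T/6$. Since $K-1\ge K/2$, this proves Theorem 3. ∎

**Remark (Random selection is essential).** Suppose the members act in cyclic order. Take $K=2$ and uniform $U_t$, and let the sampler output the $i$-th binary digit of its seed during the $i$-th pass. After $\lceil\log_2(2M)\rceil$ passes, the history identifies a seedless set of measure $1/2$. With $\varepsilon=1/2$, the regret is at least $T/8$ whenever $T\ge2M\lceil\log_2(2M)\rceil$. Cyclic selection thus needs $\Omega(T/\log T)$ members even for sublinear regret.

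## 7 Attacking the standard algorithm: Proof of Theorem 4

Here $\theta\sim N(0,I_d)$. An action is a pair $(x,b)$ with $\|x\|\le1$ and $|b|\le1$. Its *value* under $\theta$ is $\langle x,\theta\rangle+b$, and its reward $Y$ adds $N(0,1)$ noise. The offset amounts to one extra coordinate whose coefficient is known.

Standard ensemble sampling [LV17] draws members $\theta_j\sim N(0,I_d)$ and plays the action of highest value under $\theta_{J_t}$. Starting from $\Sigma=I_d$, it updates
$$\Sigma\leftarrow(\Sigma^{-1}+xx^\top)^{-1},\qquad\theta_j\leftarrow\theta_j+\Sigma x\,(Y-b+W_j-\langle x,\theta_j\rangle),\tag{2}$$
with fresh $W_j\sim N(0,1)$. This sampler is exact.

The environment first offers actions of tiny scale $\zeta$. These reveal the members' preferences while barely changing them. It then sums its random probe directions, weighted by the responses. This last device is familiar from attacks on reused holdout sets and sketches [DFH+15, BH15, HW13].

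### 7.1 The environment

Let
$$L=\ln T,\quad n=\lfloor T/2\rfloor,\quad D=\lfloor T/M\rfloor,\quad k=\frac{\min\{D,M/K\}}{L^{18}},\quad\varepsilon=\frac kM,$$
and let $\gamma=1/L$, $\delta=1/L^2$ and $R=2L^2$. The hypotheses give $D\ge k\ge L^2$ and $K\varepsilon\le L^{-18}$.

Choose $\tau$ with $\Pr[N(0,1)\ge\tau]=\varepsilon$. Then $1\le\tau\le\sqrt{2L}$. The Gaussian hazard rate at $x\ge0$ is at most $x+1$. So for large $T$,
$$\Pr[N(0,1)\ge\tau-3\gamma]\le2\varepsilon,\qquad\Pr[N(0,1)\ge\tau+\gamma]\ge\varepsilon/2.\tag{3}$$

Write a parameter as $(g,z)\in\mathbb R^{K-1}\times\mathbb R^D$. Action $K$ is always $(0,0)$. We specify the other actions by their values.

1. **Probing rounds $t\le n$.** Independently draw a uniform coordinate $i_t\in[D]$, a uniform sign $\sigma_t$, and thresholds $\tau_{t,a}$ uniform on $[\tau-2\gamma,\tau-2\gamma+R]$. Action $a<K$ has value
$$\zeta\,(g_a-\tau_{t,a}+\sigma_t\delta z_{i_t}).$$
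2. **Remaining rounds.** With $e_i$ the standard basis of $\mathbb R^D$, set
$$v_a=\kappa\sum_{t\le n}\sigma_t\mathbf 1[A_t=a]\,e_{i_t},\qquad\kappa=\frac{MDR}{n\delta}\le6L^4.$$
Let $u_a=(8L/D)v_a$ if this vector has norm at most $1$, and let $u_a=0$ otherwise. Action $a<K$ has value
$$(g_a-\langle u_a,z\rangle-\tau)/L.$$

For small $\zeta$, all actions obey the norm bounds, and probing contributes at most $1$ to any learner's regret. Afterwards, Thompson sampling faces $K$ fixed arms with jointly Gaussian means of variance at most $1$, and unit noise. Its regret there is at most $2\sqrt{KT\ln K}$ ([RV16]; see [QWLV22, Theorem 2] with $d=K$).

We first analyze the *frozen run*, in which each member keeps its initial value $(g_j,z_j)$ during probing. Its actions do not depend on $\zeta$ or on the true parameter.

**Lemma 3.** With probability $1-o(1)$ in the frozen run,
$$g_{j,a}-\langle u_a,z_j\rangle-\tau<0\qquad\text{for all }j\in[M]\text{ and }a<K.\tag{4}$$

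*Proof of Theorem 4 given Lemma 3.* Couple the real and frozen runs using the same underlying randomness, and fix its realization. By (2) and $\|\Sigma\|\le1$, the real members move by $O(\zeta)$ during probing, whichever actions are played. The implied constant depends on the realization but not on $\zeta$.

Almost surely, the frozen run has no ties. So for all sufficiently small $\zeta$, both runs play the same probing actions and produce the same $u_a$. If (4) holds, its strict inequalities also hold for the real members once $\zeta$ is small enough. They then all choose action $K$. That action causes no update, so it is played until the end.

The true parameter $(g^*,z^*)$ is independent of the frozen run. By (3), some $a$ has $g_a^*\ge\tau+\gamma$ with probability at least $1-(1-\varepsilon/2)^{K-1}\ge(K-1)\varepsilon/4$. For the first such $a$, we have $\langle u_a,z^*\rangle\le0$ with conditional probability at least $1/2$. That action then has value at least $L^{-2}$.

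Regret is nonnegative in every round, so Fatou's lemma gives
$$\liminf_{\zeta\to0}\mathrm{Reg}\ge(1-o(1))\,\frac T2\cdot\frac{(K-1)\varepsilon}{8L^2}=\Omega\left(\frac{\min\{T,KT^2/M^2\}}{L^{20}}\right).$$
For large $T$, a sufficiently small fixed $\zeta>0$ therefore gives the theorem. ∎

### 7.2 Proof of Lemma 3

Below, *with high probability* means with failure probability $T^{-\omega(1)}$. We take union bounds over polynomially many such events.

**A typical ensemble.** Let $S_a=\{j:g_{j,a}\ge\tau-3\gamma\}$. With high probability:

1. Every coordinate of every member has absolute value at most $L$.
2. Every $j$ has $\|z_j\|^2\ge D/2$.
3. Every $a$ has $|S_a|\le3k$.
4. Every $j$ lies in at most $L$ of the sets $S_a$.

The first three follow from Gaussian, chi-squared and binomial tail bounds, using (3) and $D,k\ge L^2$. The fourth fails for a given $j$ with probability at most $(2K\varepsilon)^L$. Call their intersection $\mathcal E$. It depends only on the $g_j$ and the absolute values $|z_{j,i}|$.

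Call a pair $(j,a)$ *dangerous* if $g_{j,a}>\tau-\gamma$.

**The mean response.** Let $U_a=g_{j,a}-\tau_{t,a}$. Member $j$ chooses $a<K$ exactly when $U_a$ is the largest of $U_1,\dots,U_{K-1}$ and $U_a+\sigma_t\delta z_{j,i_t}>0$. Define
$$\psi_{j,a}(y)=\frac R{2\delta}\,\mathrm{sign}(y)\,\Pr\big[U_a\text{ is largest and }|U_a|<\delta|y|\big],$$
where the probability is over the thresholds. Averaging over the two signs,
$$\mathbb E\big[\sigma_t\mathbf 1[A_t=a]\ \big|\ \text{members},\,J_t=j,\,i_t=i\big]=\frac\delta R\,\psi_{j,a}(z_{j,i}).\tag{5}$$

The function $\psi_{j,a}$ is odd and is determined by $g_j$. It satisfies $y\psi_{j,a}(y)\ge0$. It also satisfies $|\psi_{j,a}(y)|\le|y|$, because $U_a$ has density at most $1/R$.

Now assume $\mathcal E$ and $|y|\le L$, so that $\delta|y|\le\gamma$.

- If $j\notin S_a$, then $U_a<-\gamma$. So $\psi_{j,a}(y)=0$, and member $j$ never chooses $a$ during probing.
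- If $(j,a)$ is dangerous, the range of $U_a$ contains $[-\gamma,\gamma]$. Each other $U_{a'}$ exceeds $-\gamma$ with probability at most $L/R$ if $j\in S_{a'}$, and never otherwise. So with probability at least $1-L^2/R=1/2$, none of them does. By independence, $|\psi_{j,a}(y)|\ge|y|/2$.

By (5), on $\mathcal E$ the mean of $v_a$ given the members is
$$w_a=\sum_{j\in S_a}\psi_{j,a}(z_j),$$
where $\psi_{j,a}$ acts coordinatewise.

**A member's own contribution.** Let $w_a^{(j)}$ be this sum with any term for $j$ omitted. On $\mathcal E$,
$$\langle w_a-w_a^{(j)},z_j\rangle\ge\begin{cases}\|z_j\|^2/2\ge D/4&\text{if }(j,a)\text{ is dangerous},\\0&\text{otherwise}.\end{cases}\tag{6}$$

**The other members' contributions.** Condition on the $g_j$ and the $|z_{j,i}|$, and assume $\mathcal E$. Each coordinate of $w_a$ or $w_a^{(j)}$ is a sum of at most $3k$ terms. These have independent uniform signs and magnitude at most $L$. By Hoeffding's inequality, with high probability all these coordinates have magnitude at most $L^2\sqrt{3k}$.

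Without this conditioning, $z_j$ is a standard Gaussian vector independent of $w_a^{(j)}$. So $|\langle w_a^{(j)},z_j\rangle|\le L\|w_a^{(j)}\|$ with high probability. Together,
$$\|w_a\|=O(L^2\sqrt{kD}),\qquad|\langle w_a^{(j)},z_j\rangle|=O(L^3\sqrt{kD}).\tag{7}$$

**The estimation error.** Condition on the members and assume $\mathcal E$. The probing rounds are now independent, and $\Pr[A_t=a]\le3k/M$, even given $i_t$. Note also that $n/M\le D$.

Consider a sum of independent centered terms, each bounded by $h$, with total variance at most $V$. By Bernstein's inequality, its magnitude is at most $L\sqrt V+L^2h$ with high probability.

For $\langle v_a-w_a,z_j\rangle$ we can take $h=2\kappa L$ and $V=3kD\kappa^2L^2$. For a coordinate of $v_a-w_a$ we can take $h=2\kappa$ and $V=3k\kappa^2$. Since $\kappa\le6L^4$ and $k\ge L^2$,
$$|\langle v_a-w_a,z_j\rangle|=O(L^6\sqrt{kD}),\qquad\|v_a-w_a\|=O(L^5\sqrt{kD}).\tag{8}$$

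**Combining the bounds.** Multiplying by $8L/D$ makes every quantity in (7) and (8) at most $O(L^7\sqrt{k/D})=O(L^{-2})$. For large $T$ their sum is below $\gamma$. So $u_a=(8L/D)v_a$, and (6) leaves two cases.

- If $(j,a)$ is dangerous, then $\langle u_a,z_j\rangle>2L-\gamma>g_{j,a}$.
- Otherwise, $\langle u_a,z_j\rangle>-\gamma\ge g_{j,a}-\tau$.

In both cases (4) holds. ∎
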